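# A SHARP TOLERANCE CONDITION FOR ZOUTENDIJK'S METHOD OF FEASIBLE DIRECTIONS ON QUALIFIED TAME PROGRAMS

Claude

*Autonomous unpublished manuscript*

## Introduction

We study the nonlinear programming problem

$$\min\{f(x)\mid x\in C\},\qquad C=\{x\in D\mid g_j(x)\le 0,\ j=1,\dots,m\},\tag{I1}$$

and descent iterations

$$x^{k+1}=x^k-\tau_ks^k\in C,\qquad \|s^k\|=1,\quad k=0,1,\dots.\tag{I2}$$

In the method of Zoutendijk [1960], the direction $s^k$ maximizes a slope $\sigma_k$ common to $f$ and to the constraints which are within $\varepsilon_k$ of being active. Without such a tolerance the iterates can jam at a noncritical point (Wolfe [1972]). The tolerance is tied to the slope by a rule

$$\varepsilon_k\le\hat\mu(\sigma_k),\tag{I3}$$

and the traditional choice of $\hat\mu$ is linear.

Rauch [1971] allows a general isotone $\hat\mu$. His main convergence result, Theorem 2.4.10, states that the entire sequence tends to a Kuhn-Tucker point. It requires a compact level set, linearly independent active gradients, an admissibility condition on $C$, a functional $f$ which is constant on no segment, and isolated critical points. The last assumption excludes every problem with a continuum of solutions.

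Without that assumption, the classical theory describes only the limit points (Topkis and Veinott [1967], Polak [1971]). The same is true of the global theorem for the recent feasible direction method of Larson, Menickelly and Zebiane [2026]. For other algorithms, isolation has been replaced by analyticity or, more generally, by tameness of the data. We refer to Absil, Mahony and Andrews [2005] and Noll and Rondepierre [2013] for unconstrained descent, and to Attouch, Bolte and Svaiter [2013] for proximal and projection methods. Closest to our subject are Bolte and Pauwels [2016] on moving balls and SQP methods, Rinaldi and Zeffiro [2020] on projection-free methods over convex sets, and Xu, Li and Pong [2026] on methods with approximate subgradients.

The usual hypothesis in this theory compares the progress of a step with the steepest slope available. Zoutendijk's iterates may lie in the interior of $C$, where that slope is $\|f'(x^k)\|$, while $\sigma_k$ tends to zero. We shall see that their behavior is governed instead by the condition

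$$\int_0^1\frac{\hat\mu(t)}{t^2}\,dt<\infty .\tag{I4}$$

It holds for $\hat\mu(t)=t^\gamma$ exactly when $\gamma>1$, and so fails for the traditional rule. Our results are as follows.

1. **Sufficiency** (Theorem 2.3.2). Assume (I4). Let the iterates be bounded, and let them have one limit point at which the data are analytic and a qualification weaker than that of Mangasarian and Fromovitz holds. Then they have finite length and converge to a Kuhn-Tucker point. This is true in every norm, for inexact directions, and for all of Rauch's steplength algorithms. For steps of Armijo type, tame $C^1$ data suffice. Isolation, admissibility and the condition on segments are not needed.

2. **Necessity** (Theorem 3.1.2). Take the maximum norm, optimal directions and exact line minimization. There is one problem in $R^3$, with quadratic data, on which every $\hat\mu$ violating (I4) admits a run with a whole arc of limit points. The problem meets all of Rauch's hypotheses except isolation. A rescaled problem does the same in the Euclidean norm as soon as any inexactness of the directions is permitted.

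3. **Failure of the traditional rule** (Theorem 3.2.3). Take the Euclidean norm, optimal directions, exact line minimization and a linear $\hat\mu$. There is a polynomial problem in $R^2$, with independent active gradients, on which the iterates are uniquely determined and fail to converge from an open set of starting points. A variant defeats the method of Topkis and Veinott.

To our knowledge these results are new. Nonconvergence of the Frank-Wolfe iterates was shown by Bolte, Combettes and Pauwels [2022] through a quite different construction.

Two limits should be noted. For data which are not tame, Rauch's theorem is not superseded. Also, for optimal Euclidean directions we prove that (I4) is necessary for finite length, but we do not decide convergence for borderline tolerances such as $t/\log(1/t)$.

Chapter I fixes the notation and describes the method. Chapter II contains the convergence theory, including a rate estimate and an application to Rauch's projection methods. Like Rauch, we analyze steplengths and directions separately. Chapter III gives the counterexamples.

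# CHAPTER I

# Preliminaries

## 1.1 Notation

Throughout, $D\subset R^n$ is open and $f,g_j:D\to R^1$, $j\in J_0=\{1,\dots,m\}$, are continuously differentiable. The norm on $R^n$ is arbitrary unless specified. Derivatives are row vectors, measured in the dual norm. For $x\in C$ and $\varepsilon\ge0$ set

$$J(x,\varepsilon)=\{j\in J_0\mid g_j(x)\ge-\varepsilon\}.$$

The superscripts $L$ and $N$ select from an index set the affine and the nonaffine constraints, respectively. A point $x\in C$ is a *conditional critical point* if $f'(x)+\sum_{j\in J(x,0)}\lambda_jg_j'(x)=0$ for some real $\lambda_j$. It is a *Kuhn-Tucker point* if the $\lambda_j$ can be taken nonnegative.

**Definition 1.1.1** A point $x\in C$ is *qualified* if there is a $v\in R^n$ such that $g_j'(x)v>0$ for $j\in J^N(x,0)$ and $g_j'(x)v\ge0$ for $j\in J^L(x,0)$.

This is the primal form of a condition of Altman [1964]. It follows from the Mangasarian-Fromovitz condition, and hence from linear independence of the active gradients. It is automatic for affine constraints.

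**Definition 1.1.2** The problem (I1) is *tame at* $x^*$ if the restrictions of $f,g_1,\dots,g_m$ to some open box about $x^*$ are definable in a common o-minimal structure on the real field.

Semialgebraic data and real analytic data are tame at every point; see van den Dries and Miller [1996]. Tameness enters only through the following theorem, which we state without proof.

**Theorem 1.1.3** (Kurdyka [1998]) Let $L$ be definable and continuously differentiable on a bounded open set $W\subset R^q$. Then there are $\rho>0$ and a positive, antitone, integrable function $\kappa$ on $(0,\rho)$ such that

$$\kappa(L(z))\,\|L'(z)\|\ge1\quad\text{whenever } z\in W,\ 0<L(z)<\rho .$$

If $L$ is globally subanalytic, one may take $\kappa(r)=cr^{-\theta}$ with $\theta\in(0,1)$.

In Kurdyka's formulation, $\kappa$ is a multiple of the derivative of an increasing positive definable function. Such a derivative is monotone near zero, and if it is not antitone it may be replaced by a constant.

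## 1.2 The Method of Feasible Directions

For $j\in J_0^N$ let $\mu_j:[0,\infty)\to[0,\infty)$ be continuous and strictly isotone, with $\mu_j(t)=O(t)$ as $t\to0$. Zoutendijk's choice is $\mu_j(t)=\alpha_jt$ with $\alpha_j>0$. For $j\in J_0^L$ put $\mu_j\equiv0$. For $\sigma>0$ and $J\subset J_0$ define

$$\hat K(x,J,\sigma)=\{s\mid \|s\|=1,\ f'(x)s\ge\sigma,\ g_j'(x)s\ge\mu_j(\sigma)\text{ for }j\in J\}.$$

Let $\sigma(x,J)$ be the largest $\sigma>0$ for which this set is nonempty, and zero if there is none. Evidently $\sigma(x,J)$ is antitone in $J$.

A *tolerance function* is an isotone $\hat\mu:[0,\infty)\to[0,\infty)$ with $\hat\mu(t)>0$ for $t>0$ and $\hat\mu(t)\to0$ as $t\to0$. For $x\in C$ put

$$\delta(x)=\sup\{\delta\ge0\mid\delta\le\hat\mu(\sigma(x,J(x,\delta)))\}.\tag{1.2.1}$$

The set in (1.2.1) is a bounded interval, and $\delta(x)>0$ whenever $\sigma(x,J(x,0))>0$.

**Procedure Z.** Let $x^0\in C$, $\varepsilon_{-1}>0$ and $\beta\in(0,1]$ be given. At $x^k$, stop if $\sigma(x^k,J(x^k,0))=0$. Otherwise:

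I. Choose $\varepsilon_k$ so that, with $\sigma_k=\sigma(x^k,J(x^k,\varepsilon_k))$,

$$\min\{\varepsilon_{k-1},\tfrac12\delta(x^k)\}\le\varepsilon_k\le\hat\mu(\sigma_k).\tag{1.2.2}$$

II. Choose $s^k\in\hat K(x^k,J(x^k,\varepsilon_k),\beta\sigma_k)$.

III. Choose $\tau_k>0$ such that $x^{k+1}=x^k-\tau_ks^k\in C$.

Rauch takes $\varepsilon_k=\frac12\delta(x^k)$ and $\beta=1$; we call the directions *optimal* when $\beta=1$. Condition (1.2.2) also holds if one halves $\varepsilon$ until (I3) is satisfied, starting either from $\varepsilon_{k-1}$ or always from $\varepsilon_{-1}$.

We write $p_k=f'(x^k)s^k$. For $\alpha\in[0,1)$ the Curry-Altman steplength is

$$T_\alpha(x,s)=\sup\{t\ge0\mid x-us\in C\text{ and }f'(x-us)s>\alpha f'(x)s\text{ for all }u\in[0,t)\}.$$

The following conditions on the steps will be used.

**(S1)** $\tau_k\ge\omega\min\{T_\alpha(x^k,s^k),\mu(p_k)\}$. Here $\omega>0$ and $\alpha\in[0,1)$ are fixed, and $\mu$ is a fixed function bounded away from zero on each interval $[\eta,\infty)$, $\eta>0$.

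**(S2a)** $f(x^k)-f(x^{k+1})\ge\zeta\tau_kp_k$ with a fixed $\zeta>0$.

**(S2b)** $[x^k,x^{k+1}]\subset D$, and $f(x^k)\ge f(x)\ge f(x^{k+1})$ on this segment.

The *minimization step* minimizes $f$ on the largest initial segment of the ray which lies in $C$ and on which $f\le f(x^k)$. It satisfies (S1), with $\alpha=0$, and (S2b).

The other algorithms of Rauch [1971; Section 2.3] are covered as well, under the assumptions he makes for them. Relaxed Curry-Altman steps satisfy (S1) and (S2b), and also (S2a) if $\alpha>0$. The Goldstein and Goldstein-Armijo steps satisfy (S2a) by definition. They satisfy (S1) because a step which reaches the end of the feasible segment, or which lowers $f$ by at most $\alpha\tau p_k$, has length $\tau\ge T_\alpha$. The Ostrowski and one-step Newton steps either reach the end of the feasible segment or are at least a fixed multiple of $p_k$. For them (S2a) is contained in Rauch's (2.3.19) and (2.3.24).

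# CHAPTER II

# A Convergence Theory without Isolated Critical Points

## 2.1 Steplength Analysis

The first lemma is a local form of the standard estimate which prevents jamming; compare Rauch [1971; Lemma 2.3.2].

**Lemma 2.1.1** Let $x^*\in C$ and $\alpha\in[0,1)$. There are $R>0$ and numbers $t(\eta)>0$, $\eta\in(0,1]$, with the following property. If $x\in C$, $\|x-x^*\|\le R$, $\|s\|=1$ and

$$f'(x)s\ge\eta,\qquad g_j'(x)s\ge\eta,\ j\in J^N(x,\eta),\qquad g_j'(x)s\ge0,\ j\in J^L(x,\eta),$$

then $T_\alpha(x,s)\ge t(\eta)$. If the derivatives are Lipschitz continuous near $x^*$, one may take $t(\eta)=c\eta$ with a constant $c>0$.

**Proof.** Let the closed ball of radius $2R$ about $x^*$ lie in $D$, and let $B>0$ bound the $\|g_j'\|$ on it. Choose $t(\eta)\le\min\{R,\eta/B\}$ so that each of $f',g_j'$ varies by less than $(1-\alpha)\eta$ between points of the ball at distance at most $t(\eta)$. In the Lipschitz case a small multiple of $\eta$ will do.

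For $0\le u\le t(\eta)$ we then have $f'(x-us)s>\alpha f'(x)s$. If $j\in J(x,\eta)$, the function $g_j(x-us)$ is antitone on this interval. For the other $j$ we have $g_j(x-us)\le-\eta+Bu\le0$. Hence $x-us\in C$. ∎

The next lemma reduces (S2b) to (S2a) for analytic $f$. It is an inequality of Markov-Bernstein type. Such inequalities for analytic families, and the use of Noetherianity to obtain them, are well known; see Roytwarf and Yomdin [1997]. We include a proof of the form needed here.

**Lemma 2.1.2** Let $f$ be real analytic near $x^*$. There are $\rho,c>0$ such that, for $\|x-x^*\|<\rho$, $\|s\|=1$ and $0<\tau\le\rho$,

$$\max_{0\le t\le\tau}|f(x-ts)-f(x)|\ge c\,\tau\,|f'(x)s|.$$

**Proof.** Since the unit sphere is compact, it suffices to treat $s$ near a fixed unit vector $s^*$. Let $F_i(x,s)$ be the $i$-th derivative of $t\mapsto f(x-ts)$ at $t=0$. The ring of analytic germs at $(x^*,s^*)$ is Noetherian. Hence, for some $q\ge1$, we have $F_{q+1}=\sum_{i=1}^qh_iF_i$ near that point, with $|h_i|\le H$.

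Put $\psi(u)=f(x-u\tau s)-f(x)$ on $[0,1]$, so that $\psi^{(i)}(u)=\tau^iF_i(x-u\tau s,s)$ for $i\ge1$. Let $A=\max_{1\le i\le q}|\psi^{(i)}|_\infty$. For small $\rho\le1$ we obtain $|\psi^{(q+1)}|_\infty\le qH\rho A$.

The derivatives of $\psi$ of orders $0,\dots,q$ differ from those of its Taylor polynomial of degree $q$ by at most $|\psi^{(q+1)}|_\infty$. All norms on these polynomials are equivalent, so there is a constant $K_q$ with

$$A\le K_q\big(|\psi|_\infty+|\psi^{(q+1)}|_\infty\big)\le K_q|\psi|_\infty+K_qqH\rho A.$$

If $K_qqH\rho\le\frac12$, it follows that $\tau|f'(x)s|=|\psi'(0)|\le A\le2K_q|\psi|_\infty$. ∎

## 2.2 Multiplier-Related Directions

We now isolate the property of the directions which yields finite length. For a constant $M\ge1$, consider points $x$, numbers $p>0$, index sets $J$ and real multipliers $\lambda_j$ such that

$$\Big\|f'(x)+\sum_{j\in J}\lambda_jg_j'(x)\Big\|\le Mp,\qquad|\lambda_j|\le M,\quad|g_j(x)|\le\hat\mu(Mp),\quad j\in J.\tag{2.2.1}$$

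The following lemma is the only place where (I4) is used. The device of applying Theorem 1.1.3 to a Lagrangian is familiar from splitting methods (see, for example, Li and Pong [2015]). Here, however, the Lagrangian need not decrease along the iterates, and its difference from $f$ must be controlled by the tolerance.

**Lemma 2.2.1** Let (I1) be tame at $x^*$, let $\hat\mu$ satisfy (I4), and let $M\ge1$. Then there are a neighborhood $V$ of $x^*$, a number $\bar r>0$, and an antitone integrable function $w$ on $(0,\bar r)$ such that

$$1/p\le w(r)$$

whenever $x\in V$, $r=f(x)-f(x^*)\in(0,\bar r)$ and (2.2.1) holds. If the data are analytic near $x^*$ and $\hat\mu(t)=t^\gamma$, $\gamma>1$, one may take $w(r)=cr^{-a}$ with $1/\gamma\le a<1$.

**Proof.** Let $V$ be a small open box about $x^*$. Apply Theorem 1.1.3 to the finitely many functions

$$L_J(x,\lambda)=f(x)-f(x^*)+\sum_{j\in J}\lambda_jg_j(x),\qquad x\in V,\quad|\lambda_j|<M+1.$$

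We may use the same $\kappa$ and $\rho$ for all $J$, and we measure $L_J'$ by $\|\partial_xL_J\|+\sum_{j\in J}|g_j(x)|$. Put $\bar r=2\rho/3$. Since

$$\frac{\hat\mu(t)}{2t}\le\int_t^{2t}\frac{\hat\mu(u)}{u^2}\,du,$$

condition (I4) gives a constant $B$ with $\hat\mu(t)\le Bt$ for $t\le1$. Define

$$w_1(r)=\int_{E(r)}\frac{dt}{t^2},\qquad E(r)=\{t\in(0,1)\mid2mM\hat\mu(t)\ge r\}.$$

This function is finite and antitone, and by Tonelli's theorem

$$\int_0^\infty w_1(r)\,dr=2mM\int_0^1\frac{\hat\mu(t)}{t^2}\,dt<\infty.$$

If $Mp\ge1$, then $1/p\le M$. Assume therefore that $Mp<1$.

Suppose first that $r\le2mM\hat\mu(Mp)$. Then $[Mp,1)\subset E(r)$, and hence $1/(Mp)-1\le w_1(r)$.

In the opposite case, $|L_J(x,\lambda)-r|\le mM\hat\mu(Mp)<r/2$. Thus $r/2<L_J(x,\lambda)<\rho$, and

$$1\le\kappa(r/2)\big(Mp+m\hat\mu(Mp)\big)\le\kappa(r/2)(1+mB)Mp.$$

Consequently $w(r)=M\{1+w_1(r)+(1+mB)\kappa(r/2)\}$ has the required properties.

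Under the last assumptions of the lemma, the $L_J$ are globally subanalytic and $w_1(r)=O(r^{-1/\gamma})$. We then take $a=\max\{\theta,1/\gamma\}$. ∎

**Definition 2.2.2** The directions of (I2) are *multiplier-related near* $x^*$ if there are $M\ge1$ and a neighborhood $U$ of $x^*$ such that, whenever $x^k\in U$, (2.2.1) holds for $x=x^k$, $p=p_k$ and some $J$ and $\lambda$.

The summation in the next proof is Łojasiewicz's argument, in the discrete form of Absil, Mahony and Andrews [2005].

**Theorem 2.2.3** Let $\{x^k\}$ be a bounded infinite sequence of the form (I2), with $\tau_k>0$, $p_k>0$ and a limit point $x^*\in C$. Suppose that (I1) is tame at $x^*$, that $\hat\mu$ satisfies (I4), and that the directions are multiplier-related near $x^*$. Assume either (S2a), or (S2b) with $f$ analytic near $x^*$. Then $\sum\tau_k<\infty$ and $x^k\to x^*$. Moreover, there is a $\zeta>0$ such that, for all large $k$, the inequality (S2a) holds and

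$$\|x^k-x^*\|\le\frac1\zeta\int_0^{r_k}w(r)\,dr,\qquad r_k=f(x^k)-f(x^*).\tag{2.2.2}$$

**Proof.** In both cases $f(x^k)$ is strictly decreasing. Hence $r_k>0$ and $r_k\to0$.

Under (S2b), let $\bar\tau$ bound the $\tau_k$ and apply Lemma 2.1.2 with $\tau=\min\{\tau_k,\rho\}$. For $x^k$ near $x^*$ this gives

$$f(x^k)-f(x^{k+1})\ge c\min\{1,\rho/\bar\tau\}\,\tau_kp_k.$$

So in either case there is a ball $S\subset U\cap V$ about $x^*$, of radius $R$, such that the inequality (S2a) holds whenever $x^k\in S$. If also $r_k<\bar r$, Lemma 2.2.1 shows that

$$\tau_k\le\frac{r_k-r_{k+1}}{\zeta p_k}\le\frac{(r_k-r_{k+1})\,w(r_k)}\zeta\le\frac1\zeta\int_{r_{k+1}}^{r_k}w(r)\,dr.\tag{2.2.3}$$

Choose $k_0$ with $r_{k_0}<\bar r$ and $\|x^{k_0}-x^*\|+\zeta^{-1}\int_0^{r_{k_0}}w<R$. By induction, (2.2.3) keeps all later iterates in $S$. Summing (2.2.3) now proves the theorem. ∎

## 2.3 Convergence Theorems

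To apply this theorem to Procedure Z, we need multipliers whose residual is of the order of $\sigma(x,J)$.

**Lemma 2.3.1** Let $x^*\in C$ be qualified. There are a neighborhood $U$ of $x^*$ and $M\ge1$ such that, for every $x\in U$ and $J\subset J(x^*,0)$, some $\lambda_j\in[0,M]$ satisfy

$$\Big\|f'(x)+\sum_{j\in J}\lambda_jg_j'(x)\Big\|\le M\sigma(x,J).$$

In particular, $x^*$ is a Kuhn-Tucker point if $\sigma(x^*,J(x^*,0))=0$.

**Proof.** Take $v$ as in Definition 1.1.1, with $\|v\|\le1$. Choose $U$ and $B,b>0$ so that, on $U$, all derivatives have norm at most $B$ and $g_j'(x)v\ge b$ for $j\in J^N(x^*,0)$. Choose $K>0$ with $\mu_j(t)\le Kt$ on $[0,B]$. By the minimax theorem,

$$\rho:=\min_{\lambda\ge0}\Big\|f'(x)+\sum_{j\in J}\lambda_jg_j'(x)\Big\|=\max\{f'(x)u\mid\|u\|\le1,\ g_j'(x)u\ge0,\ j\in J\}.$$

The minimum is attained because finitely generated cones are closed. Clearly $\rho\le B$.

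If $\rho>0$, let $u$ attain the maximum and put $d=u+\rho v/(2B)$. Then $\|d\|\le3/2$ and $f'(x)d\ge\rho/2$. Hence $s=d/\|d\|$ satisfies

$$f'(x)s\ge\frac\rho3,\qquad g_j'(x)s\ge\frac{b\rho}{3B},\ j\in J^N,\qquad g_j'(x)s\ge0,\ j\in J^L.$$

Therefore $\sigma(x,J)\ge\rho\min\{1/3,\ b/(3BK)\}$. This is also true for $\rho=0$.

It remains to bound a minimizing $\lambda$. We have

$$b\sum_{j\in J^N}\lambda_j\le\sum_{j\in J}\lambda_jg_j'(x)v\le\rho+B\le2B.$$

It follows that $\sum_{j\in J^L}\lambda_jg_j'$ is bounded as well. By Carathéodory's theorem this vector is a nonnegative combination of linearly independent $g_j'$, $j\in J^L$. These gradients are constant and have finitely many subsets. Hence the new coefficients are bounded independently of $x$ and $J$. ∎

We can now prove the main theorem.

**Theorem 2.3.2** Let the tolerance function satisfy (I4). Suppose that Procedure Z generates a bounded infinite sequence with a limit point $x^*\in C$ which is qualified and at which (I1) is tame. Let the steps satisfy (S1), and assume either (S2a), or (S2b) with $f$ analytic near $x^*$. Then

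$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|<\infty,\qquad\lim_{k\to\infty}x^k=x^*,$$

and $x^*$ is a Kuhn-Tucker point. If instead the procedure stops at a qualified point, that point is a Kuhn-Tucker point.

**Proof.** The last assertion is contained in Lemma 2.3.1. Shrink the neighborhood $U$ of that lemma, and choose $\eta_0>0$, so that

$$J(x,\eta_0)\subset J(x^*,0),\qquad x\in U\cap C.\tag{2.3.1}$$

Let $x^k\in U$, and note that $\sigma_k\le p_k/\beta$. If $\varepsilon_k\le\eta_0$, Lemma 2.3.1 applies to $J=J(x^k,\varepsilon_k)$. Moreover, $|g_j(x^k)|\le\varepsilon_k\le\hat\mu(p_k/\beta)$ for $j\in J$. Thus (2.2.1) holds with $M/\beta$ in place of $M$.

If $\varepsilon_k>\eta_0$, then $\hat\mu(p_k/\beta)>\eta_0$, so $p_k$ exceeds a positive constant independent of $k$. In this case (2.2.1) holds with $J=\emptyset$ and a fixed $M$.

The directions are therefore multiplier-related near $x^*$. Theorem 2.2.3 gives $\sum\tau_k<\infty$ and $x^k\to x^*$.

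Suppose now that $\sigma(x^*,J(x^*,0))>0$. Using an optimal direction for $x^*$ at nearby points, and recalling that the affine constraints have constant gradients, we find $\sigma_*>0$ such that

$$\sigma(x^k,J(x^k,\eta_0))\ge\sigma(x^k,J(x^*,0))\ge\sigma_*$$

for large $k$. Hence $\delta(x^k)\ge\min\{\eta_0,\hat\mu(\sigma_*)\}$. The first inequality of (1.2.2) shows that $\inf\varepsilon_k>0$, and the second then shows that $\inf\sigma_k>0$.

By step II, Lemma 2.1.1 applies to $(x^k,s^k)$ with one fixed $\eta$ for all large $k$. Then (S1) bounds $\tau_k$ away from zero, contrary to $\sum\tau_k<\infty$. Thus $\sigma(x^*,J(x^*,0))=0$, and Lemma 2.3.1 completes the proof. ∎

For power tolerances we also obtain a rate.

**Corollary 2.3.3** In Theorem 2.3.2, let the data be analytic near $x^*$. Let $\hat\mu(t)=t^\gamma$ with $\gamma>1$, let $\mu_j(t)=\alpha_jt$ for $j\in J_0^N$, and let $\mu(t)=t$ in (S1). With $a$ from Lemma 2.2.1 and $b=a(1+\gamma)-1>0$,

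$$f(x^k)-f(x^*)=O(k^{-1/b}),\qquad\|x^k-x^*\|=O(k^{-(1-a)/b}).$$

**Proof.** Let $k$ be large, and let $c$ denote various positive constants independent of $k$. Put $\delta'=2\delta(x^k)$ and $p=(\delta')^{1/\gamma}$. By (1.2.1), $\sigma(x^k,J(x^k,\delta'))<p$.

If $\delta'\le\eta_0$, then (2.3.1) and Lemma 2.3.1 give (2.2.1) for $J=J(x^k,\delta')$, and Lemma 2.2.1 gives $p\ge cr_k^a$. Hence $\delta(x^k)\ge cr_k^{a\gamma}$, which is trivially true also if $\delta'>\eta_0$.

Since $r_k$ decreases, induction in (1.2.2) yields $\varepsilon_k\ge cr_k^{a\gamma}$. Therefore $p_k\ge\beta\sigma_k\ge cr_k^a$. Lemma 2.1.1 and (S1) give $\tau_k\ge cr_k^{a\gamma}$, and (S2a) gives $r_k-r_{k+1}\ge cr_k^{1+b}$. By convexity, $r_{k+1}^{-b}-r_k^{-b}\ge bc$. This proves the first estimate, and (2.2.2) gives the second. ∎

We close the chapter with Rauch's projection methods. Take the Euclidean norm, and let $\psi(x,J)$ be the distance of $f'(x)$ from the span of the $g_j'(x)$, $j\in J$.

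**Corollary 2.3.4** Replace $\sigma(x,J)$ by $\psi(x,J)$ in (1.2.1) and in Procedure Z. Require of the $\mu_j$, $j\in J_0^N$, only that they be isotone and positive on $(0,\infty)$. Suppose that the resulting sequence is infinite and satisfies the remaining hypotheses of Theorem 2.3.2, and that the active gradients at $x^*$ are linearly independent. Then it has finite length and converges to $x^*$, which is a conditional critical point.

**Proof.** The function $\psi$ is antitone in $J$. For $J\subset J(x^*,0)$, the least squares multipliers are continuous near $x^*$. Hence Lemma 2.3.1 holds for $\psi$ with $\lambda_j\in[-M,M]$, and $\psi(\cdot,J(x^*,0))$ is continuous at $x^*$. The proof of Theorem 2.3.2 now applies without further change. ∎

The three direction algorithms of Rauch [1971; Section 2.5] are of this type on compact subsets of a constraint set which is regular in his sense. His tolerance is $\frac12\min\{\delta(x^k),\bar\varepsilon\}$, which satisfies (1.2.2) with $\varepsilon_{-1}=\bar\varepsilon/2$. His direction is $s=d/\|d\|$, where

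$$d=Pu+\bar\alpha z,\qquad0\le\bar\alpha\le\tfrac12(f'Pu)^{1/2},\qquad f'd\ge\tfrac12f'Pu.$$

Here $z$ is bounded, and $P$ is an orthogonal projection with $\pi:=\|Pf'^T\|\ge\psi$.

For $u=f'^T$, and for $u=A^{-1}Pf'^T$ with continuous positive definite $A$, the number $f'Pu$ has exact order $\pi^2$ and $\|d\|=O(\pi)$. For the Gauss-Southwell choice of $u$, we have $f'Pu\ge n^{-1/2}\pi$ and $\|d\|=O(1)$. In all three cases $f's\ge\beta\psi$ with a fixed $\beta>0$. The inequalities for $g_j's$ are his Theorems 2.5.2, 2.5.4 and 2.5.5.

Thus, for analytic data and under (I4), his Theorems 2.6.5 and 2.6.6 need neither a finite critical set nor the condition on segments.

# CHAPTER III

# Counterexamples

## 3.1 Necessity of the Integral Condition

In this chapter $\mu_1(t)=t$, all constraints other than $g_1$ are affine, and $\varepsilon_{-1}>0$ is arbitrary. The next lemma makes the examples independent of the way in which (1.2.2) is realized.

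**Lemma 3.1.1** Let $\{x^k\}\subset C$ be such that $-g_1(x^k)$ is nonincreasing, $-g_1(x^0)\le\varepsilon_{-1}$, $\sigma(x^k,\{1\})>0$ and

$$-2g_1(x^k)\le\hat\mu(\sigma(x^k,\{1\}))<-g_j(x^k),\qquad j\ne1.$$

Then the procedure stops at no $x^k$, and every choice permitted in step I gives $J(x^k,\varepsilon_k)=\{1\}$.

**Proof.** Since $J(x^k,0)\subset\{1\}$, the procedure does not stop. For $\delta=\hat\mu(\sigma(x^k,\{1\}))$ we have $J(x^k,\delta)=\{1\}$. So $\delta$ satisfies the inequality in (1.2.1), and no larger number does. Thus $\delta(x^k)=\delta$. By induction, (1.2.2) gives $-g_1(x^k)\le\varepsilon_k\le\delta(x^k)$. ∎

For $N\ge1$ consider, on the cube $D=(-3N^2,3N^2)^3$, the problem

$$f(x)=x_1+\tfrac19(2x_2^2+N^2x_3^2),\qquad g_1(x)=x_2^2-f(x),\qquad g_{2,3}(x)=\pm x_3-2.\tag{3.1.1}$$

The set $\{x\in C\mid f(x)\le1\}$ is compact, and $f$ is constant on no segment. The set $J(x,1)$ contains at most two indices, and the corresponding gradients are independent. The $g_j$ are Lipschitz continuous on $D$, which gives admissibility by Rauch's Lemma 2.2.7. Of the hypotheses of his Theorem 2.4.10, only isolation fails: the minimizers form the arc $f=x_2=0$.

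**Theorem 3.1.2** Assume one of the following:

(i) the norm is the maximum norm, $\beta=1$ and $N=1$;

(ii) the norm is Euclidean, $\beta<1$ and $1+2N^{-2}\le\beta^{-2}$.

Let $\hat\mu$ be any tolerance function violating (I4). Then Procedure Z with minimization steps has a run on (3.1.1), with $f(x^0)\le1$, whose limit points include a nondegenerate arc.

**Proof.** We first describe two kinds of steps. Let $x\in C$ satisfy $f(x)\le1$, $0<z:=|x_2|\le1/(3N)$ and $|x_3|\le N^{-2}$. Write $y=-g_1(x)=f(x)-z^2$. For $e=\pm1$ and $c\in\{\frac12,1\}$ put

$$d=\Big(\frac{5z-2Nx_3ec}9,\ \operatorname{sgn}x_2,\ \frac{ec}N\Big)^T.$$

Then $f'(x)d=g_1'(x)d=z$ and $|d_1|,|d_3|\le1/N$. In both cases, therefore, $\|d\|\le\min\{2,1/\beta\}$. On the other hand, every unit vector $s$ satisfies $f'(x)s+g_1'(x)s=2x_2s_2\le2z$. Hence

$$z/2\le\sigma(x,\{1\})\le z,\qquad d/\|d\|\in\hat K\big(x,\{1\},\beta\sigma(x,\{1\})\big).\tag{3.1.2}$$

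Along the ray we have

$$f(x-td)=f(x)-tz+\frac{2+c^2}9\,t^2.$$

Moving to the minimizer of this quadratic has the following effects.

- If $c=\frac12$ (a *holding step*), then $t=2z$. The value of $z$ is unchanged, $y$ decreases by $z^2$, and $x_3$ changes by $-ez/N$.
- If $c=1$ (a *halving step*), then $t=3z/2$. The value of $z$ is halved, $y$ is unchanged, and $x_3$ changes by $-3ez/(2N)$.

The function $g_1$ is convex along the ray. So if the new point satisfies $y\ge0$ and $|x_3|\le N^{-2}$, the whole segment is feasible and the step is the minimization step.

Next we fix the numbers of holding steps. Put

$$m_l=\hat\mu(2^{-l-1}),\qquad n_l=\big\lfloor\tfrac12\,4^l(m_l-m_{l+1})\big\rfloor.$$

The integral of $\hat\mu(t)/t^2$ over $[2^{-l-2},2^{-l-1}]$ is at most $2^{l+1}m_l$. Hence $\sum2^lm_l=\infty$. Writing $m_l=\sum_{i\ge l}(m_i-m_{i+1})$ and interchanging the sums, we get $\sum2^lm_l\le2\sum2^i(m_i-m_{i+1})$. It follows that

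$$\sum_ln_l2^{-l}=\infty,\qquad\sum_{i\ge l}n_i4^{-i}\le\tfrac12m_l.\tag{3.1.3}$$

Choose $l_0$ with $2^{-l_0}\le1/(3N)$ and $\hat\mu(2^{-l_0})<\min\{1,\varepsilon_{-1}\}$. Start at the point with $x_2=2^{-l_0}$, $x_3=0$ and $y=\sum_{i\ge l_0}n_i4^{-i}$. There $f=y+z^2<1$. For $l=l_0,l_0+1,\dots$ take $n_l$ holding steps and then one halving step.

Choose the signs $e$ so that $x_3$ increases until it is at least $\frac12N^{-2}$, then decreases until it is at most $-\frac12N^{-2}$, and so on. No step changes $x_3$ by more than $\frac12N^{-2}$, so $|x_3|\le N^{-2}$ throughout.

During stage $l$ we have $z=2^{-l}$. By (3.1.2) and (3.1.3),

$$0\le2y\le m_l\le\hat\mu(\sigma(x,\{1\}))<1\le-g_{2,3}(x).$$

Lemma 3.1.1 and (3.1.2) show that the sequence is a run of Procedure Z.

By (3.1.3), the total variation of $x_3$ is infinite, so its direction is reversed infinitely often. Its increments tend to zero, as do $y$ and $z$. Hence every point $(-N^2t^2/9,0,t)^T$ with $|t|\le\frac12N^{-2}$ is a limit point. ∎

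Together with Theorem 2.3.2 this gives a characterization. Take minimization steps and $\mu_j(t)=t$ for the nonaffine constraints, with either the maximum norm or the Euclidean norm and $\beta<1$. Then (I4) holds if and only if, for all analytic problems with qualified feasible points, every infinite run contained in a compact subset of $C$ converges.

## 3.2 Examples with Unique Directions

The preceding construction used the freedom left in step II. We now take the Euclidean norm and $\beta=1$, where this freedom disappears.

**Lemma 3.2.1** Suppose that $d=Af'(x)^T+Bg_1'(x)^T$ with $A,B>0$, and that $f'(x)d=g_1'(x)d>0$. Then $s=d/\|d\|$ is the only optimal direction for $J=\{1\}$, and $\sigma(x,\{1\})=f'(x)s$.

**Proof.** Let $u$ be a unit vector with $f'(x)u\ge f'(x)s$ and $g_1'(x)u\ge g_1'(x)s$. Then $d^Tu\ge d^Ts=\|d\|$, and hence $u=s$. ∎

Condition (I4) is still necessary for finite length, even on a convex problem.

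**Example 3.2.2** On $R^2$ let $f(x)=x_1+x_2^2/3$, with the single constraint $g_1(x)=x_2^2-f(x)$. Let $\hat\mu$ violate (I4). For $0<z=|x_2|\le1$, the vector $d=(z/3,\operatorname{sgn}x_2)^T$ satisfies Lemma 3.2.1 with $B=1/(2z)-z/9$ and $A=B+z/3$. Since $f'(x)d=z$, we again have $z/2\le\sigma(x,\{1\})\le z$.

Now $f(x-td)=f(x)-tz+t^2/3$. The step $t=2z$ preserves $z$ and lowers $y=-g_1$ by $2z^2/3$. The step $t=3z/2$ halves $z$ and preserves $y$. Both satisfy (S1) with $\mu(t)=t$, $\omega=1$, and (S2a) with $\zeta=1/3$.

Use the schedule of Theorem 3.1.2, starting from $z=2^{-l_0}$ and $y=\frac23\sum_{i\ge l_0}n_i4^{-i}$. By Lemma 3.1.1 this is a run of Procedure Z. It is bounded, and by (3.1.3) its length is infinite.

For the traditional tolerance, convergence itself fails, and it does so on an open set.

**Theorem 3.2.3** Suppose that $\hat\mu(t)\ge ct$ for small $t$, where $c>0$. Put $N=3/c$, $u=Nx_1$, $y=x_2$, and consider on $R^2$ the problem

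$$f=y(15+u^4),\qquad g_1=y(u^4+2u^2-11),\qquad g_{2,3}=\pm u-\tfrac32.\tag{3.2.1}$$

Its feasible level sets are compact, and its active gradients are everywhere linearly independent. Apply Procedure Z with the Euclidean norm, $\beta=1$ and minimization steps. Then there is a nonempty open set of starting points from which the iterates are uniquely determined and have exactly the two limit points $(\pm1/N,0)^T$.

**Proof.** Since $u^4+2u^2-11<0$ for $|u|\le3/2$, we have $C=\{y\ge0,\ |u|\le3/2\}$. The first assertions follow at once.

The data are even in $u$. It therefore suffices to study a step from a point with $u\in I$ and $0<y<\bar y$. Here $I\subset(3/4,5/4)$ is an open interval centered at $1$, and both $I$ and $\bar y$ will be taken small.

Put $h=2u/(13-u^2)$ and $d=(1/N,hy)^T$. From $f-g_1=2y(13-u^2)$ we get

$$g_1'(x)d=f'(x)d=y\{4u^3+h(15+u^4)\},$$

which equals $20y/3$ at $u=1$. The vectors $f'(x)^T$, $d$ and $g_1'(x)^T$ have positive first components. As $y\to0$, their slopes tend to $+\infty$, $0$ and $-\infty$, respectively, uniformly for $u\in I$. So $d$ lies in the open cone spanned by the two gradients, and Lemma 3.2.1 applies. For small $I$ and $\bar y$ it gives

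$$6Ny\le\sigma(x,\{1\})\le7Ny,\qquad7y\le-g_1(x)\le9y.\tag{3.2.2}$$

Reducing $\bar y$ further, we obtain $9\bar y\le\varepsilon_{-1}$ and

$$-2g_1(x)\le18y\le\hat\mu(\sigma(x,\{1\}))<\tfrac14<-g_{2,3}(x).\tag{3.2.3}$$

We parametrize the ray $x-td$ by its $u$-coordinate $v=u-t$. Its $y$-coordinate is then $hy(H(u)+v)$, where

$$H(u)=\frac1h-u=\frac{13-3u^2}{2u}.$$

The feasible segment is $-3/2\le v\le u$. On it $f=hy(H(u)+v)(15+v^4)$, whose derivative in $v$ is

$$hy\,\big(15+5v^4+4H(u)v^3\big).$$

This is positive for $v\ge0$. For $v=-\varphi<0$ it has the sign of $G(\varphi)-H(u)$, where

$$G(\varphi)=\frac{15+5\varphi^4}{4\varphi^3}.$$

The function $G$ is strictly decreasing on $(0,3/2]$, and

$$G(1)=H(1)=5,\qquad G'(1)=-10,\qquad H'(1)=-8.$$

Hence the minimization step is unique and leads to $v=-\Phi(u)$, where $\Phi=G^{-1}\circ H$. We have $\Phi(1)=1$ and $\Phi'(1)=4/5$. The step multiplies $y$ by $h(H(u)-\Phi(u))$, which equals $2/3$ at $u=1$.

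Shrink $I$ so that $\Phi$ is a contraction of $I$ into itself and this factor lies in $(0,3/4]$. By (3.2.2), $-g_1$ then decreases at every step. So (3.2.3) and Lemma 3.1.1 show that the steps just described are exactly those of Procedure Z. Finally, $y_k\to0$ and $|u_k|\to1$, while the sign of $u_k$ alternates. ∎

In particular, for $\hat\mu(t)=ct^\gamma$, the condition $\gamma>1$ is necessary and sufficient for the convergence assertion of Theorem 2.3.2 with optimal Euclidean directions as well.

**Example 3.2.4** The method of Topkis and Veinott [1967] maximizes $\sigma$ subject to

$$f'(x)s\ge\sigma,\qquad g_j'(x)s-g_j(x)\ge\sigma,\ j\in J_0,\qquad\|s\|_\infty\le1,$$

and then minimizes $f$ on the feasible part of the ray. Take (3.2.1) with $N=1$, but replace $g_1$ by $-8y$, so that all constraints are affine. At $(u,y)=(e,y)$, where $e=\pm1$ and $0<y\le1/5$, we have

$$\sigma\le\tfrac13f's+\tfrac23(g_1's-g_1)=\tfrac13(4eys_1+16y)\le\tfrac{20}3y.$$

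Equality forces $s=(e,y/6)^T$. This vector attains the bound, since $g_j's-g_j=3/2$ for $j=2,3$. The line minimization is the one computed above for $u=1$. Starting from $(1,1/5)$, the iterates are therefore $\big((-1)^k,\frac15(\frac23)^k\big)$, and they do not converge.

The last example shows that the qualification cannot be deleted from Theorem 2.3.2, whatever the tolerance function.

**Example 3.2.5** On $R^2$ let $f(x)=x_1$, with the single constraint $g_1(x)=x_1^2(x_2^2-1)$. At $x=(a,e)^T$, where $e=\pm1$ and $0<a<1/4$, the constraint is active, and Lemma 3.2.1 applies to $d=(2a^2,e)^T$. The minimization step ends on the boundary, at $(a-4a^2,-e)^T$. The iterates are thus bounded and have the two limit points $(0,\pm1)^T$, at which $g_1'$ vanishes.
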